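# A direct proof of optimality in Bayesian sequential change diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential change diagnosis, the law of an observed sequence switches at a hidden time to one of finitely many alternatives, and one must decide when to raise an alarm and which alternative to name. Dayanik, Goulding and Poor proved that the Bayes risk is minimized by stopping when the posterior distribution first enters a union of closed convex sets, one for each alternative. We give a simpler proof. The rule is compared directly with an arbitrary competitor, by one induction on the number of stages for which it is charged. No optimality equation, value iteration or martingale theorem is needed. The optimality equation and the martingale property of the stopped Snell envelope follow afterwards.

## 1. Introduction

An observer receives data $X_1,X_2,\ldots$ one at a time. At a hidden time $\theta$ their density changes from $f_0$ to $f_\mu$, where the index $\mu\in\{1,\ldots,M\}$ is also hidden. The observer must raise an alarm and name the index, and pays for delay, for a false alarm and for a wrong diagnosis. A typical application is a production line that must be halted after a fault so that the right component can be repaired.

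The problem contains the change detection problem of Shiryaev [11] and the sequential testing problem of Arrow, Blackwell and Girshick [1] and Wald and Wolfowitz [13]. Nikiforov [8] and Lai [7] obtained asymptotically optimal procedures. The exact Bayesian solution is due to Dayanik, Goulding and Poor [5], and Dayanik and Goulding [4] extended it to Markov-modulated sequences. The proof in [5] uses the theory of Snell envelopes [3]. It solves the truncated problems, shows that their envelopes converge to the untruncated one, derives the optimality equation, and ends with a martingale argument.

Other methods also rest on the optimality equation. Novikov [9] reaches it by truncation for multiple hypothesis tests, and Peng, Stachurski and Yang [10] reach it by a fixed-point argument for undiscounted stopping problems. The shortest route we know is dynamic programming with nonnegative costs; see Strauch [12], Bertsekas [2, Chapter 4] and, for partially observed stopping problems, Krishnamurthy [6, Chapter 12]. Once the problem has been rewritten in terms of the posterior, that route has three steps:

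1. Construct a solution of the optimality equation, usually by value iteration.
2. Verify that this solution lies below the risk of every strategy.
3. Iterate the equation along the proposed rule, to bound its risk from above.

If one starts from the minimum risk instead, step 2 is free, but step 1 requires joining nearly optimal strategies together measurably.

We show that steps 1 and 2 can both be omitted. Outside the stopping region, the proposed rule and every competitor that matters make the same first move, which is to observe $X_1$. They pay the same cost for it and reach the same posterior. Step 3 can therefore be carried out against the competitor itself, with no equation in between. The resulting proof of optimality is display (A.1).

Several ingredients are borrowed. Defining the stopping sets by the minimum risk, and deducing their convexity from linearity in the prior, goes back to [1, 13]. Bounding partial sums of nonnegative costs is the device of [12]. The hidden Markov description is standard [4, 6], and the truncation estimate in Proposition 4.1 follows [5]. Our contribution is the direct comparison and the derivation of the rest of the solution from it.

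Section 2 states the problem, and Section 3 gives the one conditioning identity that we need. Section 4 contains the main theorem of [5], with the accompanying results on the value function and the stopping region. Section 5 treats two special cases. All proofs are in the Appendix and use none of the cited results. Statement numbers for [5] refer to its arXiv version.

## 2. Problem statement

Let $\mathcal M=\{1,\ldots,M\}$, and let $f_0,\ldots,f_M$ be probability densities with respect to a $\sigma$-finite measure $m$ on a measurable space $(E,\mathcal E)$. Fix $p\in(0,1)$ and positive numbers $\nu_1,\ldots,\nu_M$ with sum one. Write $S^M$ for the simplex of probability vectors $\pi=(\pi_0,\ldots,\pi_M)$, and $e_0,\ldots,e_M$ for its vertices.

Under $\mathbb P_\pi$, the regime $(Z_n)_{n\ge0}$ is a Markov chain on $\{0,\ldots,M\}$ with initial law $\pi$. From $0$ it moves to $i\in\mathcal M$ with probability $p\nu_i$ and otherwise stays at $0$. The states in $\mathcal M$ are absorbing. Given the chain, the observations $X_n$, $n\ge1$, are independent with densities $f_{Z_n}$. We work on the canonical space of $(Z,X)$ and put
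$$\theta=\inf\{n\ge0:Z_n\ne0\},\qquad \mu=Z_\theta .$$
Then $\mathbb E_\pi\theta=\pi_0/p$. The model of [5], in which $\theta=0$ with probability $p_0\in[0,1]$, is the case $\pi=(1-p_0,p_0\nu_1,\ldots,p_0\nu_M)$.

Let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, with $\mathcal F_0$ trivial. A *strategy* $\delta=(\tau,d)$ consists of a stopping time $\tau\le\infty$ and an $\mathcal F_\tau$-measurable decision $d\in\mathcal M$. Both are functions of the observed sequence, so the same strategy can be used under every prior. Either $\tau\equiv0$ and $d$ is constant, or $\tau\ge1$ everywhere.

Fix a delay cost $c>0$ and terminal costs $a_{ij}\ge0$ for $0\le i\le M$ and $j\in\mathcal M$, with $a_{jj}=0$. The loss of $\delta$ at stage $k$ is
$$\ell_k=c\,\mathbf 1_{\{\tau>k,\;Z_k\neq0\}}+a_{Z_kd}\,\mathbf 1_{\{\tau=k\}} .$$
For $0\le n\le\infty$, let $R_n(\pi,\delta)=\mathbb E_\pi\sum_{k<n}\ell_k$ be the expected loss in the first $n$ stages. This includes no terminal charge if $\delta$ has not yet stopped. By monotone convergence, $R_n$ increases to the *Bayes risk*
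$$R(\pi,\delta)=R_\infty(\pi,\delta)=\mathbb E_\pi\big[c(\tau-\theta)^++a_{0d}\mathbf 1_{\{\tau<\theta\}}+a_{\mu d}\mathbf 1_{\{\theta\le\tau<\infty\}}\big].$$
The problem is to find a strategy that attains
$$V(\pi)=\inf_\delta R(\pi,\delta).$$

Two facts follow from the definitions. Conditioning on $Z_0$ gives
$$R_n(\pi,\delta)=\sum_{i=0}^M\pi_iR_n(e_i,\delta),\qquad 0\le n\le\infty, \tag{2.1}$$
with $0\cdot\infty=0$. Since $\tau\le(\tau-\theta)^++\theta$, we also have
$$\mathbb E_\pi\tau\le\frac{R(\pi,\delta)}c+\frac1p. \tag{2.2}$$

## 3. Posterior analysis

For $\pi\in S^M$ and $x\in E$, put
$$D_0(\pi,x)=(1-p)\pi_0f_0(x),\qquad D_i(\pi,x)=(\pi_i+p\nu_i\pi_0)f_i(x),\quad i\in\mathcal M,$$
and $D=D_0+\cdots+D_M$. Let $\Phi=(D_0,\ldots,D_M)/D$, with $\Phi(\pi,x)=\pi$ where $D(\pi,x)=0$. Under $\mathbb P_\pi$ we use the process
$$\Pi_0=\pi,\qquad \Pi_{k+1}=\Phi(\Pi_k,X_{k+1}). \tag{3.1}$$

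Suppose that $\delta=(\tau,d)$ has $\tau\ge k$, and let $x\in E^k$. The *continuation* of $\delta$ after $x$ is the strategy
$$\delta^x(y)=\big(\tau(x,y)-k,\;d(x,y)\big),\qquad y=(y_1,y_2,\ldots).$$
The next proposition says that after $k$ observations the problem starts again with prior $\Pi_k$.

**Proposition 3.1.** *Let $\pi\in S^M$ and $k\ge0$.*

*(a) We have $\Pi_k^{(i)}=\mathbb P_\pi\{Z_k=i\mid\mathcal F_k\}$ for $0\le i\le M$.*

*(b) If $\delta$ has $\tau\ge k$, then for $0\le n\le\infty$,*
$$\mathbb E_\pi\Big[\sum_{k\le t<k+n}\ell_t\;\Big|\;\mathcal F_k\Big]=R_n\big(\Pi_k,\delta^{X_1,\ldots,X_k}\big).$$

Define the expected one-stage costs
$$g(\pi)=c(1-\pi_0),\qquad h_j(\pi)=\sum_{i=0}^M\pi_ia_{ij},\qquad h=\min_{j\in\mathcal M}h_j,$$
and let $\|h\|=\max_{S^M}h$. The least risk among strategies with $\tau\equiv0$ is $h(\pi)$. For every other strategy, part (b) with $k=1$ gives
$$R_{n+1}(\pi,\delta)=g(\pi)+\mathbb E_\pi R_n\big(\Pi_1,\delta^{X_1}\big),\qquad 0\le n\le\infty. \tag{3.2}$$

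Part (a) gives
$$\mathbb E_\pi[\ell_k\mid\mathcal F_k]=g(\Pi_k)\mathbf 1_{\{\tau>k\}}+h_d(\Pi_k)\mathbf 1_{\{\tau=k\}}. \tag{3.3}$$
For a given $\tau$, it is therefore best to announce an index $j$ that minimizes $h_j(\Pi_\tau)$, and the way ties are broken does not affect the risk. Let $d_\tau$ be the smallest such index, with $d_\tau=1$ on $\{\tau=\infty\}$.

To connect with the notation of [5], put
$$G_n=\sum_{k<n}g(\Pi_k),\qquad Y_n=-G_n-h(\Pi_n).$$
Summing (3.3) gives $R(\pi,(\tau,d_\tau))=-\mathbb E_\pi Y_\tau$ when $\tau$ is almost surely finite. All other stopping times have infinite risk by (2.2). Hence $V$ is the value function called $V_0$ in [5].

## 4. Solution via direct comparison

### 4.1. The value function

Let $V^N(\pi)$ be the infimum of $R(\pi,\delta)$ over strategies with $\tau\le N$. Then $h=V^0\ge V^1\ge\cdots\ge V\ge0$.

**Proposition 4.1.** *The functions $V^N$ and $V$ are concave and continuous on $S^M$, and*
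$$V\le V^N\le V+\Big(\frac{\|h\|^2}c+\frac{\|h\|}p\Big)\frac1N,\qquad N\ge1 .$$

### 4.2. An optimal sequential decision strategy

Define the following subsets of $S^M$:
$$\Gamma=\{V=h\},\quad\Gamma^{(j)}=\{V=h=h_j\},\quad\Gamma_N=\{V^N=h\},\quad\Gamma_N^{(j)}=\{V^N=h=h_j\}.$$

**Theorem 4.2** ([5, Theorem 4.13]). *For each $j\in\mathcal M$, the sets $\Gamma_N^{(j)}$ and $\Gamma^{(j)}$ are closed and convex. As $N\to\infty$, the sets $\Gamma_N^{(j)}$ decrease to $\Gamma^{(j)}$, and*
$$\Gamma^{(j)}\supseteq\{h_j\le\min(h,g)\}\ni e_j .$$
*The sets $\Gamma_N$ decrease from $\Gamma_0=S^M$ to $\Gamma=\bigcup_j\Gamma^{(j)}$, which strictly contains $\{e_1,\ldots,e_M\}$.*

For $\pi\in S^M$, start the recursion (3.1) at $\pi$ and set
$$\sigma=\inf\{n\ge0:\Pi_n\in\Gamma\},\qquad\delta_\pi=(\sigma,d_\sigma).$$
Since $\Gamma$ is closed, $\sigma$ is a stopping time. On stopping, $\delta_\pi$ announces an index $j$ with $\Pi_\sigma\in\Gamma^{(j)}$.

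The last part of the main theorem concerns the Snell envelope
$$\gamma_n=\operatorname*{ess\,sup}_{\tau}\;\mathbb E_\pi[Y_\tau\mid\mathcal F_n],$$
where $\tau$ ranges over the almost surely finite stopping times with $\tau\ge n$ and $Y_\tau$ integrable. The envelope plays no part in the proof of optimality.

**Theorem 4.3** ([5, Theorem 4.15 and Lemma 4.14]). *For every $\pi\in S^M$:*

*(a) The strategy $\delta_\pi$ is optimal: $R(\pi,\delta_\pi)=V(\pi)$.*

*(b) We have $\mathbb E_\pi\sigma\le\|h\|/c+1/p<\infty$.*

*(c) For every $n\ge0$, almost surely,*
$$\gamma_n=-G_n-V(\Pi_n)\qquad\text{and}\qquad\gamma_{n\wedge\sigma}=\mathbb E_\pi[Y_\sigma\mid\mathcal F_n].$$
*In particular, $(\gamma_{n\wedge\sigma})_{n\ge0}$ is a martingale.*

### 4.3. The optimality equation

The optimality equation is still the means of computing $\Gamma$, and it now follows from the theorem. For bounded Borel functions $f$ on $S^M$, let
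$$(\mathbb Tf)(\pi)=\mathbb E_\pi f(\Pi_1)=\int_Ef(\Phi(\pi,x))\,D(\pi,x)\,m(dx).$$

**Corollary 4.4.** *We have*
$$V=\min\{h,\;g+\mathbb TV\},\qquad V^{N+1}=\min\{h,\;g+\mathbb TV^N\},\quad N\ge0.$$
*The infimum $V^N(\pi)$ is attained by the strategy $\delta_\pi^N$ that stops at $\inf\{n\ge0:\Pi_n\in\Gamma_{N-n}\}$ and makes the best terminal decision.*

Thus value iteration started at $h$ converges uniformly to $V$, with the error bound of Proposition 4.1.

## 5. Special cases

### 5.1. Change detection

Take $M=1$ and $a_{01}=1$, so that the risk is $\mathbb P_\pi\{\tau<\theta\}+c\,\mathbb E_\pi(\tau-\theta)^+$. By Theorem 4.2, $\Gamma=\{\pi_1\ge b\}$ for some $b\le1/(1+c)$. Theorem 4.3 then gives the optimality of Shiryaev's threshold rule [11].

### 5.2. Testing several hypotheses

Take $\pi_0=0$, so that $\theta=0$ and each observation costs $c$. The posterior stays in the face $\{\pi_0=0\}$, and it is optimal to sample until it reaches one of $M$ closed convex subsets of that face, as in [1, 13]. For $M=2$ these are intervals containing the two endpoints of a segment. The optimal rule then either stops at once or is a sequential probability ratio test.

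## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

By construction of the model, given $\mathcal F_k$ and $Z_k=i$, the shifted process $\big((Z_{k+t})_{t\ge0},(X_{k+t})_{t\ge1}\big)$ has law $\mathbb P_{e_i}$.

Part (a) holds for $k=0$. If it holds for $k$, averaging over $Z_k$ gives
$$\mathbb P_\pi\{Z_{k+1}=i,\;X_{k+1}\in dx\mid\mathcal F_k\}=D_i(\Pi_k,x)\,m(dx),$$
and Bayes' formula gives (a) for $k+1$.

The sum in (b) is the loss of $\delta^{X_1,\ldots,X_k}$ in the first $n$ stages of the shifted process. Given $\mathcal F_k$ and $Z_k=i$, its expectation is therefore $R_n(e_i,\delta^{X_1,\ldots,X_k})$, which is measurable in $(X_1,\ldots,X_k)$ by Tonelli's theorem. Average over $i$ with weights $\Pi_k^{(i)}$ and use (2.1). ∎

### A.2. Proof of Proposition 4.1

If $\tau\le N$, then by (2.1) the function $R(\cdot,\delta)$ is linear, with coefficients in $[0,\,cN+\max a_{ij}]$. So $V^N$ is an infimum of linear functions with a common Lipschitz constant, and is concave and continuous.

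Take any strategy $\delta$. On $\{\tau>N\}$, change it to stop at $N$ with the best terminal decision. By (3.3), Markov's inequality and (2.2),
$$V^N(\pi)\le R(\pi,\delta)+\|h\|\,\mathbb P_\pi\{\tau>N\}\le R(\pi,\delta)+\frac{\|h\|}N\Big(\frac{R(\pi,\delta)}c+\frac1p\Big).$$
Letting $R(\pi,\delta)$ decrease to $V(\pi)\le\|h\|$ gives the stated bound. Thus $V^N\to V$ uniformly, and $V$ is concave and continuous too. ∎

### A.3. Proof of Theorem 4.2

Since $V\le V^N\le h\le h_j$, we have
$$\Gamma_N^{(j)}=\{h_j-V^N\le0\},\qquad\Gamma^{(j)}=\{h_j-V\le0\}.$$
These are sublevel sets of continuous convex functions, so they are closed and convex. Since $V^N\downarrow V$, the first decreases to the second. Likewise $\Gamma_N=\{h\le V^N\}$ decreases to $\Gamma=\{h\le V\}$. The identities $\Gamma_0=S^M$ and $\Gamma=\bigcup_j\Gamma^{(j)}$ follow from $V^0=h=\min_jh_j$.

Every strategy has expected loss at least $\min(h,g)$ at stage $0$, so $V\ge\min(h,g)$. Hence $\Gamma^{(j)}$ contains $\{h_j\le\min(h,g)\}$, and this set contains $e_j$ because $h_j(e_j)=0$. The same inequality shows that $\Gamma$ contains $\{h<g\}$, which is a neighbourhood in $S^M$ of each of $e_1,\ldots,e_M$. ∎

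### A.4. Proof of Theorem 4.3

(a) We prove by induction on $n$ that
$$R_n(\pi,\delta_\pi)\le V(\pi)\qquad\text{for all }\pi\in S^M .$$
For $n=0$ the left side is zero. Assume the claim for $n$.

If $\pi\in\Gamma$, then $\delta_\pi$ stops at once, and $R_{n+1}(\pi,\delta_\pi)=h(\pi)=V(\pi)$.

If $\pi\notin\Gamma$, then $\delta_\pi$ observes $X_1$, and by (3.1) its continuation is $\delta_{\Pi_1}$. Let $\delta$ be any strategy with $\tau\ge1$. For every value of $X_1$, the induction hypothesis gives $R_n(\Pi_1,\delta_{\Pi_1})\le V(\Pi_1)\le R(\Pi_1,\delta^{X_1})$. Applying (3.2) to both strategies, we obtain
$$R_{n+1}(\pi,\delta_\pi)=g(\pi)+\mathbb E_\pi R_n(\Pi_1,\delta_{\Pi_1})\le g(\pi)+\mathbb E_\pi R(\Pi_1,\delta^{X_1})=R(\pi,\delta). \tag{A.1}$$
The infimum of the right side over these $\delta$ is $V(\pi)$, because the remaining strategies cost at least $h(\pi)>V(\pi)$. This completes the induction. Letting $n\to\infty$ proves (a).

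(b) Apply (2.2) with $R(\pi,\delta_\pi)=V(\pi)\le\|h\|$.

(c) Let $\tau\ge n$ be an almost surely finite stopping time, and let $\delta=(\tau,d_\tau)$. Sum (3.3) over $k\ge n$, condition on $\mathcal F_n$, and use Proposition 3.1(b). This gives
$$\mathbb E_\pi[Y_\tau\mid\mathcal F_n]=-G_n-R\big(\Pi_n,\delta^{X_1,\ldots,X_n}\big)\le-G_n-V(\Pi_n). \tag{A.2}$$

Now let $\sigma_n=\inf\{k\ge n:\Pi_k\in\Gamma\}$. After $n$ observations, the continuation of $(\sigma_n,d_{\sigma_n})$ is $\delta_{\Pi_n}$, which is optimal by (a). By Proposition 3.1(b), the risk of $(\sigma_n,d_{\sigma_n})$ is at most $cn+\|h\|$. So $\sigma_n$ is integrable by (2.2), and hence so is $Y_{\sigma_n}$. Optimality of the continuation also gives equality in (A.2) for $\tau=\sigma_n$. Therefore
$$\gamma_n=-G_n-V(\Pi_n)=\mathbb E_\pi[Y_{\sigma_n}\mid\mathcal F_n].$$

On $\{\sigma\ge n\}$ we have $\sigma_n=\sigma$, so $\gamma_n=\mathbb E_\pi[Y_\sigma\mid\mathcal F_n]$ there. On $\{\sigma<n\}$ we have $V(\Pi_\sigma)=h(\Pi_\sigma)$, so $\gamma_\sigma=Y_\sigma=\mathbb E_\pi[Y_\sigma\mid\mathcal F_n]$ there. Together these give the formula for $\gamma_{n\wedge\sigma}$. ∎

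### A.5. Proof of Corollary 4.4

Write $V^\infty=V$ and $\delta^\infty_\pi=\delta_\pi$. Suppose that $\delta^N_\pi$ attains $V^N(\pi)$ for every $\pi$. This is clear for $N=0$, and for $N=\infty$ it is Theorem 4.3(a).

By (3.2), a strategy with $1\le\tau\le N+1$ has risk at least $g(\pi)+(\mathbb TV^N)(\pi)$. Equality holds for the strategy that observes $X_1$ and then follows $\delta^N_{\Pi_1}$. The best strategy with $\tau\equiv0$ has risk $h(\pi)$. Hence
$$V^{N+1}=\min\{h,\;g+\mathbb TV^N\}.$$
For $N=\infty$ this is the equation for $V$. For finite $N$, the strategy $\delta_\pi^{N+1}$ chooses the cheaper of these two options and so attains $V^{N+1}(\pi)$. The remaining assertions follow by induction. ∎
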